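# A LYAPUNOV CHARACTERIZATION OF THE SAFE COEFFICIENTS OF DIAGONAL GRADIENT-BASED ITERATIONS FOR SYLVESTER TENSOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** This work determines the real $n\times n$ matrices $V$ that are *safe* for the diagonal gradient-based iterative (DGI) algorithm (J. Appl. Anal. Comput. 16 (2026) 579–635). Safe means that, whenever a third-order Sylvester tensor equation has first coefficient $V$ and two positive definite, possibly nonsymmetric, remaining coefficients, the algorithm converges for some step size. We prove that $V$ is safe if and only if, for every $\varepsilon>0$, the matrix $V+\varepsilon I$ has a Lyapunov matrix commuting with the diagonal part of $V$. The same criterion holds for the new modified gradient-based iterative (NMGI) algorithm. For the DGI algorithm, it yields the best additive mode-by-mode convergence test among those that use the smallest real part of the spectrum on normal coefficients. An unsafe matrix is always exposed by a second coefficient of size at most $3n$, and linear growth of this size is unavoidable. Lastly, for $V$ with nonnegative diagonal, we treat scaling by every real power of the diagonal. All powers have the same safe matrices, except those of the Richardson and damped Jacobi iterations, which have strictly more.

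**Keywords** Sylvester tensor equation, DGI algorithm, NMGI algorithm, Kronecker sum, block diagonal Lyapunov stability.

**MSC(2010)** 65F10, 15A24, 15A69.

## 1. Introduction

We consider the Sylvester tensor equation

$$\mathcal Y\times_1V_1+\mathcal Y\times_2V_2+\mathcal Y\times_3V_3=\mathcal W, \tag{1.1}$$

with coefficients $V_j\in\mathbb R^{L_j\times L_j}$, right-hand side $\mathcal W\in\mathbb R^{L_1\times L_2\times L_3}$ and unknown $\mathcal Y$. For $L_3=1$ it is a Sylvester matrix equation. When (1.1) comes from a separable differential equation, each $V_j$ discretizes one coordinate direction, and the $V_j$ are often positive definite without being symmetric [4]. One would therefore like to establish the convergence of an iteration by inspecting the three small matrices one at a time.

Gradient-based iterative (GI) algorithms were developed for matrix equations by Ding and Chen [8] and carried over to (1.1) by Chen and Lu [7]. Jacobi-gradient variants, which replace the coefficients in the correction step by their diagonal parts, were studied for matrix equations by Tian et al. [16] and by Sasaki and Chansangiam [14], among others. Recently, Li, Huang, Cui and Zheng [12] introduced two such methods for (1.1), the DGI and NMGI algorithms.

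The available convergence conditions are of two kinds. Spectral conditions, as in [14] and [12, Theorem 3.2], involve the eigenvalues of the full vectorized problem, which for (1.1) has size $L_1L_2L_3$. Norm conditions use only the coefficients but are restrictive. For instance, the one in [12, Theorem 3.4] never holds when $V_1=V_2=V_3$ (Remark 3.1). The difficulty is that the DGI iteration matrix contains a *product* of two Kronecker sums, whose spectrum does not split over the modes. This suggests the following question, which we have not found in the literature.

*For which $V_1$ does the DGI algorithm converge, whatever positive definite matrices occupy the other two modes?*

We answer it with an index $\beta(V)$, the best decay rate certified by a Lyapunov matrix that commutes with the diagonal part of $V$. The main results are as follows.

- The matrices in question are exactly those with $\beta(V_1)\ge0$, for both the DGI and NMGI algorithms (Theorem 4.1). For the DGI algorithm, it suffices to test against a symmetric $V_2$ and a normal $2\times2$ matrix $V_3$.
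- The DGI algorithm converges for small step sizes if $\beta(V_1)+\beta(V_2)+\beta(V_3)>0$ (Theorem 3.1). No function that is at least $\beta$ on normal matrices and exceeds $\beta$ somewhere has this property (Corollary 4.1).
- If $\beta(V_1)<0$, the DGI algorithm already fails with $L_2L_3\le3L_1$. For some $V_1$ of each even size $L_1\ge6$, failure requires $L_2L_3\ge(L_1-2)/4$ (Theorems 4.1 and 4.2).
- For $V_1$ with nonnegative diagonal, the criterion $\beta(V_1)\ge0$ governs scaling by the $p$-th power of the diagonal for all $p\ne0,-1$. We also determine the criteria for these two exceptions (Theorem 5.1).

Several ingredients are classical. That a Lyapunov matrix commuting with a scaling preserves stability goes back to Arrow and McManus [1], and Theorem 3.1 is an application of this idea. Block diagonal Lyapunov matrices are studied in [6, 15] and surveyed in [11]. The separation argument in Lemma 4.1 follows Barker, Berman and Plemmons [3]; see also [6].

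The main contribution is the converse. The closest results we know are the lifting theorem for the structured singular value [2, 5] and converse passivity theorems [10]. There, a scaling or passivity condition becomes necessary when the perturbations range freely over a sufficiently large class. In (1.1), by contrast, every row of $V_1$ meets the same matrices $V_2,V_3$, and the scaling is dictated by their diagonals. This restriction matters: the analogous converse is false for the Jacobi iteration (Example 6.2).

The paper is arranged as follows. Section 2 introduces the index. Section 3 recalls the algorithms and gives the convergence test, and Section 4 proves its necessity. Section 5 treats other powers of the diagonal. Examples and conclusions are in Sections 6 and 7.

## 2. Preliminaries

For a square matrix $A$, let $\Delta(A)$ be its diagonal part, $\rho(A)$ its spectral radius and $\alpha(A)$ the smallest real part of its eigenvalues. We put
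$$\operatorname{Re}A=\frac{A+A^*}{2},\qquad \operatorname{Im}A=\frac{A-A^*}{2i},\qquad J(a,b)=\begin{pmatrix}a&b\\-b&a\end{pmatrix}.$$
The symbols $\succ,\succeq$ denote the order on Hermitian matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. A real matrix $W$ is *positive definite* (PD) if $\operatorname{Re}W\succ0$, and SPD if it is also symmetric.

The Kronecker sum is $A\oplus B=A\otimes I+I\otimes B$, and $\alpha(A\oplus B)=\alpha(A)+\alpha(B)$. We vectorize lexicographically, so that $A\oplus B$ represents $X\mapsto AX+XB^T$. For (1.1), we write
$$D_j=\Delta(V_j),\qquad M=V_1\oplus V_2\oplus V_3,\qquad \Lambda=\Delta(M)=D_1\oplus D_2\oplus D_3 .$$
An iteration *converges* if its iteration matrix has spectral radius less than $1$, and *diverges* if that radius exceeds $1$.

**Lemma 2.1.** *The following statements hold.*

1) *Let $N(\gamma)=I-\gamma A+O(\gamma^2)$. For all small $\gamma>0$, we have $\rho(N(\gamma))<1$ if $\alpha(A)>0$, and $\rho(N(\gamma))>1$ if $\alpha(A)<0$.*

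2) *If $\alpha(A)\le0$, then $\rho(I-\gamma A)\ge1$ for all $\gamma>0$, with strict inequality if $\alpha(A)<0$.*

3) *If $\Omega\succ0$ is diagonal and $\alpha(A+i\omega\Omega^{-1})>0$ for all $\omega\in\mathbb R$, then $\alpha(\Omega A)>0$.*

**Proof.** Parts 1) and 2) follow from continuity of eigenvalues and $|1-\gamma\lambda|^2=1-2\gamma\operatorname{Re}\lambda+\gamma^2|\lambda|^2$. In 3), the matrix $\Omega(A+sI)$ has no eigenvalue on the imaginary axis for any $s\ge0$. Its eigenvalues lie in the open right half-plane for large $s$, hence also for $s=0$. □

**Definition 2.1.** For a real square matrix $V$ and a real diagonal matrix $D$ of the same size, let
$$\beta(V,D)=\sup\{b\in\mathbb R:\ \operatorname{Re}(PV)\succeq bP\ \text{ for some real }P\succ0\text{ with }PD=DP\}.$$
The *index* of $V$ is $\beta(V)=\beta(V,\Delta(V))$.

Thus $\beta(V)>b$ expresses the feasibility of a linear matrix inequality of the size of $V$. The admissible $P$ are block diagonal with respect to the *level sets* $\{j:v_{jj}=d\}$. If the diagonal entries of $V$ are distinct, $\beta(V)>0$ is the usual Lyapunov diagonal stability.

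**Lemma 2.2.** *Let $V$ be a real square matrix.*

1) *$\beta(V+sI)=\beta(V)+s$ for $s\in\mathbb R$, and $\beta(V)\ge\lambda_{\min}(\operatorname{Re}V)$.*

2) *$\beta(V)\le\alpha(V+iH)$ for every real polynomial $H$ in $\Delta(V)$.*

3) *$\beta(V)\le\alpha(V')$ for every principal submatrix $V'$ indexed by a union of level sets. In particular, $\beta(V)\le\min_jv_{jj}$.*

4) *$\beta(V)=\alpha(V)$ if $V$ is normal, is triangular, or has constant diagonal.*

**Proof.** Part 1) is immediate, with $P=I$ for the inequality. Let $(P,b)$ be as in Definition 2.1. Since $PH$ is symmetric, $\operatorname{Re}(P(V+iH))\succeq bP$. Evaluating this at an eigenvector gives 2).

Since $P$ is block diagonal, the inequality $\operatorname{Re}(PV)\succeq bP$ passes to $V'$, so $b\le\alpha(V')$. For a single level set, the mean of the eigenvalues of $V'$ is its common diagonal entry. This proves 3).

For 4), let $b<\alpha(V)$. If $V$ is normal, take $P=I$. If $V$ is triangular, take $P=\operatorname{diag}(c,c^2,\dots)$ with $c>0$ sufficiently large or small. If the diagonal is constant, every $P\succ0$ commutes with it, and Lyapunov's theorem [9, Theorem 2.2.1] applied to $V-bI$ provides $P$. □

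## 3. The DGI and NMGI algorithms and a mode-by-mode convergence test

We first recall the two algorithms in compact form. Let $\mathcal R(\mathcal Y)=\mathcal W-\sum_{j=1}^3\mathcal Y\times_jV_j$.

**Algorithm 3.1.** The DGI algorithm (see [12]):

Step 1. Choose $\gamma>0$ and $\mathcal Y^0$.

Step 2. For $l=0,1,\dots$, set $\mathcal Y^{l+1}=\mathcal Y^l+\frac\gamma3\sum_{j=1}^3\mathcal R(\mathcal Y^l)\times_jD_j$.

**Algorithm 3.2.** The NMGI algorithm (see [12]):

Step 1. Choose $\gamma>0$ and $\mathcal Y^0$.

Step 2. For $l=0,1,\dots$, put $\mathcal X_0=\mathcal Y^l$, compute
$$\mathcal Y_j=\mathcal X_{j-1}+\gamma\,\mathcal R(\mathcal X_{j-1})\times_jD_j,\qquad \mathcal X_j=\mathcal X_{j-1}+\tfrac13(\mathcal Y_j-\mathcal Y^l)\qquad(j=1,2,3),$$
and set $\mathcal Y^{l+1}=\mathcal X_3$.

The DGI iteration matrix is $I-\frac\gamma3\Lambda M$. For the NMGI algorithm, let $A_1=(D_1\otimes I\otimes I)M$, and define $A_2,A_3$ analogously. The error of $\mathcal X_j$ is $N_j$ times the error of $\mathcal Y^l$, where $N_0=I$ and $N_j=\frac13(4I-\gamma A_j)N_{j-1}-\frac13I$. Hence the iteration matrix is
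$$N(\gamma)=I-\gamma\widetilde\Lambda M+\frac{\gamma^2}{27}(4A_2A_1+4A_3A_1+3A_3A_2)-\frac{\gamma^3}{27}A_3A_2A_1, \tag{3.1}$$
where $\widetilde\Lambda=\frac1{27}(16D_1\oplus12D_2\oplus9D_3)$.

**Theorem 3.1.** *Suppose that $\beta_*=\beta(V_1)+\beta(V_2)+\beta(V_3)>0$. Let $d_{\min},d_{\max}$ be the extreme diagonal entries of $\Lambda$, and let $\nu=\sum_j\|V_j\|$. Then $d_{\min}\ge\beta_*$, and the DGI algorithm converges for*
$$0<\gamma<\frac{6\beta_*d_{\min}}{d_{\max}^2\nu^2}.$$
*If also $\widetilde\Lambda\succ0$, which is automatic when all $\beta(V_j)\ge0$, then the NMGI algorithm converges for all small $\gamma>0$.*

**Proof.** The claims about $d_{\min}$ and $\widetilde\Lambda$ follow from Lemma 2.2(3). Choose $b_j<\beta(V_j)$ with $b=\sum_jb_j>0$, and corresponding matrices $P_j$ from Definition 2.1. Then $P=P_1\otimes P_2\otimes P_3$ satisfies $\operatorname{Re}(PM)\succeq bP$ and commutes with $\Lambda$ and $\widetilde\Lambda$.

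Let $\Omega$ be a real power of $\Lambda$, or let $\Omega=\widetilde\Lambda$ if $\widetilde\Lambda\succ0$. If $\Omega Mx=\lambda x$ with $x\neq0$, then $x^*PMx=\lambda\,x^*P\Omega^{-1}x$. Since $0\prec P\Omega^{-1}\preceq P/\lambda_{\min}(\Omega)$, we obtain $\operatorname{Re}\lambda\ge b\,\lambda_{\min}(\Omega)$. Letting $b\to\beta_*$ gives
$$\alpha(\Omega M)\ge\beta_*\lambda_{\min}(\Omega)>0. \tag{3.2}$$
The eigenvalues of $\Lambda M$ satisfy $|\lambda|\le d_{\max}\nu$, and $|1-\gamma\lambda/3|<1$ for $0<\gamma<6\operatorname{Re}\lambda/|\lambda|^2$. This proves the DGI assertion. The NMGI assertion follows from (3.1), (3.2) and Lemma 2.1(1). □

**Remark 3.1.** The condition of [12, Theorem 3.4] forces
$$\|I-cD_jV_j\|+c\|D_j\|\sum_{k\ne j}\|V_k\|<1$$
for some $j$ and some $c>0$. Since $\|I-cD_jV_j\|\ge1-c\|D_j\|\|V_j\|$, it requires $\|V_j\|>\sum_{k\ne j}\|V_k\|$. Theorem 3.1 needs no dominant mode.

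## 4. The necessity of the test for the DGI and NMGI algorithms

The following theorem is our main result. In it, the step size may depend on $V_2$ and $V_3$.

**Theorem 4.1.** *Let $V_1=V\in\mathbb R^{n\times n}$. The following statements are equivalent.*

(a) *$\beta(V)\ge0$.*

(b) *For all PD matrices $V_2,V_3$ of all sizes, the DGI algorithm converges for some $\gamma>0$.*

(c) *The same holds for all SPD matrices $V_2$ and all $V_3=J(a,b)$ with $a>0$, $b\in\mathbb R$.*

(d) *The same holds for all PD matrices $V_2,V_3$ with $L_2\le3n$ and $L_3=1$.*

(e) *For all PD matrices $V_2,V_3$ of all sizes, the NMGI algorithm converges for some $\gamma>0$.*

*If $\beta(V)<0$, then in each of* (b)–(e) *there is a pair $V_2,V_3$ for which the algorithm diverges for every $\gamma>0$.*

The proof rests on four lemmas. In all of them, $D=\Delta(V)$ and $\beta(V)<0$. The first turns this inequality into a certificate.

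**Lemma 4.1.** *There is a real orthogonal $Q$ such that $Q^TDQ$ is diagonal, $Q^TVQ$ is block upper triangular, and the following holds. For one diagonal block $U\in\mathbb R^{r\times r}$ of $Q^TVQ$ and the corresponding block $E=\operatorname{diag}(e_1,\dots,e_r)$ of $Q^TDQ$, there are Hermitian matrices $\Gamma\succ G\succ0$ such that*
$$K=UG+iE\Gamma\quad\text{satisfies}\quad\operatorname{Re}K\prec0. \tag{4.1}$$

**Proof.** Take a maximal chain of subspaces of $\mathbb R^n$ invariant under both $V$ and $D$. Since $D$ is symmetric, the orthogonal complement of each member in the next is invariant under $D$. Choose in each complement an orthonormal basis of eigenvectors of $D$. This gives $Q$ and pairs of diagonal blocks $(U_j,E_j)$. By maximality, no pair has a nontrivial common real invariant subspace.

Suppose that all $\beta(U_j,E_j)\ge0$, and fix $b$ with $\beta(V)<b<0$. Choose $P_j\succ0$ commuting with $E_j$ such that $\operatorname{Re}(P_j(U_j-bI))\succ0$. Put $P=\operatorname{diag}(c^{2j}P_j)$ and $S=\operatorname{diag}(c^{-j}I)$. As $c\to\infty$,
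$$S\operatorname{Re}\big(P(Q^TVQ-bI)\big)S\ \longrightarrow\ \operatorname{diag}\big(\operatorname{Re}(P_j(U_j-bI))\big)\succ0 .$$
This gives $\beta(V)\ge b$, a contradiction. Hence some pair $(U,E)$ has $\beta(U,E)<0$.

Let $\mathbb S$ be the space of real symmetric matrices commuting with $E$. The orthogonal projection $\Pi$ from the symmetric matrices onto $\mathbb S$ deletes the entries $(j,k)$ with $e_j\ne e_k$. We claim that $\Pi\operatorname{Re}(UG)\prec0$ for some real $G\succ0$.

Otherwise, the convex cones $\{\Pi\operatorname{Re}(UG):G\succ0\text{ real}\}$ and $\{Z\in\mathbb S:Z\prec0\}$ are disjoint. Then some nonzero $P\in\mathbb S$ satisfies
$$\operatorname{tr}(PZ)\le0\le\operatorname{tr}(P\operatorname{Re}(UG))=\operatorname{tr}(G\operatorname{Re}(PU))$$
for all such $Z$ and $G$. Thus $P\succeq0$ and $\operatorname{Re}(PU)\succeq0$. If $Px=0$, then $x^T\operatorname{Re}(PU)x=0$, so $\operatorname{Re}(PU)x=0$ and $PUx=0$. Therefore $\ker P$ is a proper subspace invariant under $U$ and $E$, and it must be zero. Then $P\succ0$ and $\beta(U,E)\ge0$, a contradiction. The claim follows.

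Let $H=\operatorname{Re}(UG)$. Define $\Gamma_{jk}=2iH_{jk}/(e_j-e_k)$ if $e_j\ne e_k$, put $\Gamma_{jj}=c$, and set the other entries to zero. Then $\Gamma$ is Hermitian, and $\Gamma\succ G$ for large $c$. Moreover,
$$\operatorname{Re}(iE\Gamma)=\tfrac i2(E\Gamma-\Gamma E)=\Pi H-H .$$
Hence $\operatorname{Re}K=\Pi H\prec0$. □

The next lemma removes the link between a coefficient and its diagonal.

**Lemma 4.2.** *Let $p,b\in\mathbb R$, $\theta>0$ and $\mu\in\mathbb C$. Let $T=\operatorname{diag}(t_1,\dots,t_s)\succ0$ satisfy $D\oplus\theta T\succ0$. For $X\in\mathbb C^{r\times s}$, put $\Phi(X)=\big(x_{jk}(e_j+\theta t_k)^{-p}\big)$. Suppose that*
$$(U+ibI)X+XC=\mu\Phi(X),\qquad X\ne0,\qquad\operatorname{Re}C\succ0. \tag{4.2}$$
*Let $q\ge3$ be an integer with $qT\succ2\Delta(\operatorname{Re}C)$. Then there is a PD matrix $W$ of size $qs$ with $\Delta(W)=I_q\otimes T$ such that $\mu$ is an eigenvalue of*
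$$(D\oplus\theta\Delta(W))^p\,(V\oplus W+ibI). \tag{4.3}$$
*If $C$ is Hermitian, then $W$ is symmetric.*

**Proof.** Let $\zeta=\exp(2\pi i/q)$, $f=q^{-1/2}(1,\zeta,\dots,\zeta^{q-1})^T$ and $F=ff^*$. Since $q\ge3$, we have $f^Tf=0$. Thus $F$, $\overline F$ and $I-F-\overline F$ are mutually orthogonal projections. Their diagonal entries are $1/q$, $1/q$ and $(q-2)/q$, respectively. Define
$$S=\frac{qT-2\Delta(\operatorname{Re}C)}{q-2}\succ0,\qquad W^T=F\otimes C+\overline F\otimes\overline C+(I-F-\overline F)\otimes S .$$
Then $W$ is real and PD, has diagonal part $I_q\otimes T$, and is symmetric if $C=C^*$.

The nonzero matrix $\widehat X=f^*\otimes X$ satisfies $\widehat XW^T=f^*\otimes XC$. By (4.2), its vectorization is an eigenvector of $(E\oplus\theta\Delta(W))^p(U\oplus W+ibI)$ with eigenvalue $\mu$. After the similarity $Q\otimes I$, the matrix (4.3) is block triangular and has this matrix as a diagonal block. □

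We now solve (4.2) with $\operatorname{Re}\mu<0$ in two ways. The first gives a small $W$, and the second a symmetric one.

**Lemma 4.3.** *Let $p\in\mathbb R\setminus\{0,-1\}$ and $\theta>0$. There is a PD matrix $W$ of size at most $3n$ such that $\Omega=D\oplus\theta\Delta(W)\succ0$ and $\alpha(\Omega^p(V\oplus W))<0$.*

**Proof.** By simultaneous diagonalization, $G=XX^*$ and $\Gamma=XBX^*$, where $X$ is invertible and $B=\operatorname{diag}(b_1,\dots,b_r)\succ0$. For a large parameter $\sigma$, put
$$\tau_k=b_k^{-1/(p+1)},\qquad t_k=\frac{\sigma\tau_k}{\theta},\qquad\mu=\frac{i\sigma^{p+1}}p-\sigma^{p-1}.$$
Then $\operatorname{Re}\mu<0$, and Taylor expansion gives
$$\mu(e_j+\theta t_k)^{-p}=\frac{i\sigma}p\tau_k^{-p}-ie_jb_k+O(\sigma^{-1}).$$
Define $C=X^{-1}(\mu\Phi(X)-UX)$, so that the equation in (4.2) holds with $b=0$. Since $UX+iEXB=K(X^*)^{-1}$,
$$C=\frac{i\sigma}p\operatorname{diag}(\tau_k^{-p})-X^{-1}K(X^*)^{-1}+O(\sigma^{-1}).$$
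The first term is skew-Hermitian. By (4.1),
$$\operatorname{Re}C\ \longrightarrow\ -X^{-1}(\operatorname{Re}K)(X^*)^{-1}\succ0,$$
while all $t_k\to\infty$. For large $\sigma$, Lemma 4.2 therefore applies with $s=r$ and $q=3$. □

**Lemma 4.4.** *There are an SPD matrix $W$ and a number $\sigma>0$ such that*
$$\alpha\big((D\oplus\Delta(W))(V\oplus W+i\sigma I)\big)<0 .$$

**Proof.** Choose $h>0$ so large that $G\succ\frac2h(\Gamma-G)$. Put $(u_1,u_2,u_3)=(\frac12,1,1+h)$ and
$$G_3=\frac{2(\Gamma-G)}{h(2h+1)},\qquad G_1=2hG_3,\qquad G_2=G-\frac2h(\Gamma-G).$$
Then all $G_k\succ0$, and direct calculation gives
$$\sum_kG_k=G,\qquad\sum_k(u_k-1)G_k=0,\qquad\sum_ku_k^2G_k=\Gamma. \tag{4.4}$$
For large $\sigma$, let $\mu=i\sigma^2-1$ and
$$F_k=\mu\Big(E+\frac\sigma{u_k}I\Big)^{-1}-U-i\sigma I=i\sigma(u_k-1)I-U-iu_k^2E+O(\sigma^{-1}).$$
By (4.4), $\sum_kF_kG_k=-K+O(\sigma^{-1})$.

We make this sum Hermitian by a small change of $G_3$. Since $\sigma^{-1}F_3\to ihI$, the real-linear map $H\mapsto\operatorname{Im}(\sigma^{-1}F_3H)$ on Hermitian matrices tends to $h$ times the identity. Hence, for large $\sigma$, there is a Hermitian $H_\sigma=O(1)$ with
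$$\operatorname{Im}(\sigma^{-1}F_3H_\sigma)=-\operatorname{Im}\sum_kF_kG_k .$$
Also $\operatorname{Re}(\sigma^{-1}F_3H_\sigma)\to0$. Replace $G_3$ by $G_3+H_\sigma/\sigma$. Then $R=\sum_kF_kG_k$ is Hermitian and tends to $-\operatorname{Re}K\succ0$.

Let $T=\operatorname{diag}(\sigma u_1^{-1}I_r,\sigma u_2^{-1}I_r,\sigma u_3^{-1}I_r)$. Fix $\sigma$ so large that $R\succ0$, $G_3\succ0$ and $D\oplus T\succ0$. Define the $r\times3r$ matrices
$$X=\big[G_1^{1/2},\,G_2^{1/2},\,G_3^{1/2}\big],\qquad Y=\big[F_1G_1^{1/2},\,F_2G_2^{1/2},\,F_3G_3^{1/2}\big].$$
With $p=\theta=1$, we have $Y=\mu\Phi(X)-(U+i\sigma I)X$ and $YX^*=R=XY^*$. The matrix
$$C=Y^*R^{-1}Y+\big(I-X^*(XX^*)^{-1}X\big)$$
is a sum of two positive semidefinite matrices and satisfies $XC=Y$. If $v^*Cv=0$, then $v=X^*z$ for some $z$ and $0=Yv=Rz$, so $v=0$. Thus $C\succ0$, and (4.2) holds with $b=\sigma$. Lemma 4.2 with a sufficiently large $q$ completes the proof. □

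**Proof of Theorem 4.1.** PD matrices have positive index by Lemma 2.2(1). Hence Theorem 3.1 shows that (a) implies (b)–(e). Suppose now that $\beta(V)<0$.

Take $W$ from Lemma 4.3 with $p=\theta=1$. Put $V_2=W-aI$ and $V_3=a$, where $a>0$ is so small that $V_2$ is PD. Then $M=V\oplus W$ and $\alpha(\Lambda M)<0$. By Lemma 2.1(2), the DGI algorithm diverges for every $\gamma>0$. Thus (b) and (d) fail.

Next take $W$ and $\sigma$ from Lemma 4.4. Put $V_2=W-aI$ and $V_3=J(a,\sigma)$ with $a>0$ small. Restrict the third mode to the eigenvector of $V_3$ with eigenvalue $a+i\sigma$. Since $D_3=aI$, this subspace is invariant under $\Lambda M$, which acts on it as the matrix in Lemma 4.4. Again the DGI algorithm diverges for every $\gamma>0$, and (c) fails.

For (e), take $W$ from Lemma 4.3 with $p=1$ and $\theta=3/4$. The coefficients $(V,W-aI,a)$ give
$$M=V\oplus W,\qquad\widetilde\Lambda=\tfrac{16}{27}\big(D\oplus\tfrac34\Delta(W)\big)-\tfrac a9I .$$
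Fix $a>0$ so small that $W-aI$ is PD and $\alpha(\widetilde\Lambda M)<0$. By (3.1) and Lemma 2.1(1), the NMGI algorithm diverges on this equation for all $\gamma$ in some interval $(0,\gamma_0)$.

To exclude larger steps, consider the coefficients $(V,t,t)$ with a large scalar $t$. Then $A_1=D(V+2tI)$ and $A_2=A_3=t(V+2tI)$. By (3.1), uniformly for $\gamma\ge\gamma_0$,
$$\frac{N(\gamma)}{\gamma^3t^5}=-\frac8{27}D+O(t^{-1})\quad\text{if }D\ne0,\qquad\frac{N(\gamma)}{\gamma^2t^4}=\frac49I+O(t^{-1})\quad\text{if }D=0 .$$
In either case the limit has positive spectral radius. For large $t$, therefore, $\rho(N(\gamma))>1$ for all $\gamma\ge\gamma_0$.

Finally, take the block diagonal PD matrices $V_2=\operatorname{diag}(W-aI,t)$ and $V_3=\operatorname{diag}(a,t)$. The NMGI iteration splits into four independent iterations, which include the two just considered. Hence it diverges for every $\gamma>0$. □

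**Corollary 4.1.** *Let $f$ be a real-valued function on real square matrices with the following properties:*

1) *$f(W)\ge\alpha(W)$ for every normal $W$;*

2) *the DGI algorithm converges for some $\gamma>0$ whenever $f(V_1)+f(V_2)+f(V_3)>0$.*

*Then $f\le\beta$. The function $\beta$ itself has both properties.*

**Proof.** The last claim follows from Lemma 2.2(4) and Theorem 3.1. Suppose that $\beta(V)<s<f(V)$. By Theorem 4.1(c), there are normal PD matrices $V_2,V_3$ such that the DGI algorithm diverges for $(V-sI,V_2,V_3)$ and every $\gamma>0$. The triple $(V,V_2-sI,V_3)$ has the same $M$ and $\Lambda$. Yet $f(V)+f(V_2-sI)+f(V_3)>s-s+0=0$, a contradiction. □

The size in Theorem 4.1(d) is optimal up to a constant factor.

**Theorem 4.2.** *For every even $n\ge6$, there is $V_1\in\mathbb R^{n\times n}$ with $\beta(V_1)<0$ such that the DGI algorithm converges for small $\gamma>0$ whenever $V_2,V_3$ are PD and $L_2L_3<(n-2)/4$.*

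**Proof.** Write $n=2k$. Let $B$ be the Laplacian of the complete graph on $\{1,\dots,k\}$ in which the edge $\{j,l\}$ has weight $j+l$. Then $B\succeq0$, and its kernel consists of the constant vectors. Its diagonal entries $b_{jj}=(k-2)j+k(k+1)/2$ are strictly increasing. For $0<\varepsilon<1$, put
$$\Theta=\operatorname{diag}((-1)^j),\qquad V_1=(B-\varepsilon I)\otimes I_2+\Theta\otimes J(0,1),\qquad d_j=b_{jj}-\varepsilon>0 .$$
The matrix $\Theta\otimes I_2$ is a real polynomial in $\Delta(V_1)$, and $V_1-i\Theta\otimes I_2$ has the eigenvalue $-\varepsilon$. By Lemma 2.2(2), $\beta(V_1)<0$.

Let $W=V_2\oplus V_3$, a PD matrix of size $m=L_2L_3$, and let $T=\Delta(W)$. Suppose that $\Lambda M$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu\le0$. We show that $2m\ge k-1$ if $\varepsilon$ is small enough in terms of $k$. All implied constants below depend only on $k$.

Diagonalize $J(0,1)$ and, if necessary, replace $\mu$ by $\bar\mu$. We obtain $x=(x_1,\dots,x_k)$, with $x_j\in\mathbb C^m$ and $\|x\|^2=k$, such that
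$$\sum_lb_{jl}x_l-\varepsilon x_j+i(-1)^jx_j+Z(d_j)x_j=0,\qquad Z(s)=W-\mu(sI+T)^{-1}. \tag{4.5}$$
For $s>0$ we have $\operatorname{Re}Z(s)\succ0$, and so $\|(I+Z(s))^{-1}\|\le1$.

Multiply (4.5) by $x_j^*$, sum over $j$ and take real parts. This gives $x^*(B\otimes I)x\le k\varepsilon$. With $u=\frac1k\sum_jx_j$, it follows that
$$x_j=u+O(\sqrt\varepsilon),\qquad\|u\|^2=1+O(\varepsilon),\qquad\sum_lb_{jl}x_l=O(\sqrt\varepsilon).$$
Thus (4.5) yields $(I+Z(d_j))x_j=(1-i(-1)^j)u+O(\sqrt\varepsilon)$. Applying $u^*(I+Z(d_j))^{-1}$ shows that $\varphi(s)=u^*(I+Z(s))^{-1}u$ satisfies
$$\varphi(d_j)=\frac{1+i(-1)^j}2+O(\sqrt\varepsilon).$$
For small $\varepsilon$, the numbers $\operatorname{Im}\varphi(d_j)$ therefore alternate in sign. On the other hand,
$$\varphi(s)=u^*\big[(sI+T)(I+W)-\mu I\big]^{-1}(sI+T)u=\frac{g(s)}{h(s)},$$
where $g,h$ are polynomials of degree at most $m$, and $h(s)\ne0$ for $s>0$. For real $s$, the function $\operatorname{Im}\big(g(s)\overline{h(s)}\big)$ is a real polynomial of degree at most $2m$. It has at least $k-1$ sign changes, so $m\ge(k-1)/2=(n-2)/4$.

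For smaller $m$ we thus have $\alpha(\Lambda M)>0$, and Lemma 2.1(1) applies. □

## 5. The DGI algorithm with other powers of the diagonal

Write (1.1) as $My=w$. When $\Lambda\succ0$, the DGI algorithm belongs to the family
$$y^{l+1}=y^l+\gamma\Lambda^p(w-My^l),\qquad p\in\mathbb R. \tag{5.1}$$
It is the case $p=1$, after rescaling $\gamma$. The cases $p=0$ and $p=-1$ are the Richardson and damped Jacobi iterations.

**Theorem 5.1.** *Let $V_1=V$ be real with $D=\Delta(V)\succeq0$, and let $p\in\mathbb R$. The iteration* (5.1) *converges for some $\gamma>0$ for each pair of PD matrices $V_2,V_3$ if and only if*
$$\begin{cases}\alpha(V)\ge0,&\text{when }p=0,\\[2pt] \alpha(V+i\omega D)\ge0\ \text{ for all }\omega\in\mathbb R,&\text{when }p=-1,\\[2pt] \beta(V)\ge0,&\text{when }p\ne0,-1.\end{cases}$$

**Proof.** By Lemma 2.1, convergence for some $\gamma>0$ is equivalent to $\alpha(\Lambda^pM)>0$. The case $p=0$ follows from $\alpha(M)=\sum_j\alpha(V_j)$. For $p\ne0,-1$, sufficiency follows from (3.2). Necessity follows from Lemma 4.3 with $\theta=1$, $V_2=W-aI$ and $V_3=a$ for small $a>0$.

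Let $p=-1$. Then
$$M+i\omega\Lambda=(V+i\omega D)\oplus(V_2+i\omega D_2)\oplus(V_3+i\omega D_3),$$
and the last two summands have positive definite Hermitian parts. The stated condition thus gives $\alpha(M+i\omega\Lambda)>0$ for all $\omega$. Lemma 2.1(3) then gives $\alpha(\Lambda^{-1}M)>0$.

Conversely, suppose that $V+i\omega D$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda=-2a<0$. Take $V_2=J(a,b)$ and $V_3=a$, where $b=-\operatorname{Im}\lambda-2a\omega$. Then $M+i\omega\Lambda$ has the eigenvalue $\lambda+2a+ib+2ia\omega=0$. Hence $-i\omega$ is an eigenvalue of $\Lambda^{-1}M$, and $\alpha(\Lambda^{-1}M)\le0$. □

By Lemma 2.2(2), the third condition implies the other two. Example 6.2 shows that neither of them implies the third.

## 6. Examples for Sylvester tensor equations

Both examples in this section are verified analytically.

**Example 6.1.** Theorem 3.1 covers all three test problems for (1.1) in [12, Section 6]. In the first,
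$$V_1=\begin{pmatrix}3&1\\-1&2\end{pmatrix},\qquad V_2=\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad V_3=\begin{pmatrix}1&0\\1&-2\end{pmatrix}.$$
By Lemma 2.2 the indices are $2$, $1$ and $-2$, so $\beta_*=1$, although $V_3$ has a negative eigenvalue. In the second, the coefficients are triangular with positive diagonals. In the third, the symmetric part of each coefficient is a positive combination of Toeplitz matrices with symbols $2-2\cos x$ and $2(1-\cos x)^2$, so the coefficients are PD. In all three, $\widetilde\Lambda\succ0$ as well.

**Example 6.2.** Consider
$$V(\eta)=\begin{pmatrix}1-\eta&1&-2\\2&1&2\\2&1&1+\eta\end{pmatrix},\qquad0\le\eta\le\frac1{250}.$$
Write $V(\eta)=Z+D$, where $D=\operatorname{diag}(d_1,d_2,d_3)$ is the diagonal part. Expanding the determinant gives
$$\det\big(\lambda I-Z-\operatorname{diag}(h_1,h_2,h_3)\big)=\prod_{j=1}^3(\lambda-h_j)+2(h_1-2h_2+h_3). \tag{6.1}$$
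Hence $V(\eta)+i\omega D$ has eigenvalues $(1+i\omega)d_j$, an instance of property L of Motzkin and Taussky [13]. By Theorem 5.1, the Richardson and damped Jacobi iterations converge, for small $\gamma$, with all PD matrices $V_2,V_3$.

For $\eta=0$ the diagonal is constant, so $\beta(V(0))=1$ and $V(0)$ is safe for the DGI algorithm. Now let $\eta>0$. The diagonal entries are distinct, and the leading $2\times2$ submatrix has determinant $-1-\eta<0$. Thus $\beta(V(\eta))<0$ by Lemma 2.2(3). Safety is therefore destroyed by an arbitrarily small change of the diagonal.

Nevertheless, $\alpha(\Delta(A)A)>0$ in both of the following cases.

(i) *$A=V(\eta)\oplus J(a,b)$ with $a>0$.* By Lemma 2.1(3), it suffices to show that $\alpha(Z+\operatorname{diag}(h_j))>0$ for $h_j=d_j+i\omega/(d_j+a)$ and all real $\omega$. Direct calculation gives
$$|h_1-2h_2+h_3|=\frac{\eta}{1+a}\,|\operatorname{Im}(h_1-h_3)|\le\eta|h_1-h_3| .$$
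Let $\operatorname{Re}\lambda\le0$. Then $|\lambda-h_2|\ge1$. One of $|\lambda-h_1|$ and $|\lambda-h_3|$ is at least $|h_1-h_3|/2>0$, and the other is at least $1-\eta$. Since $(1-\eta)/2>2\eta$, the determinant (6.1) does not vanish.

(ii) *$A=V(\eta)\oplus S$ with $S$ real symmetric and $S\succeq0$.* Let $P=2\int_0^\infty e^{-tV(0)^T}e^{-tV(0)}\,dt$, so that $\operatorname{Re}(PV(0))=I$. Since $Z^3=0$, we compute
$$\|P\|\le\operatorname{tr}P=2\int_0^\infty e^{-2t}(3+18t^2+18t^4)\,dt=39 .$$
Hence $\operatorname{Re}((P\otimes I)A)\succeq(1-39\eta)I$.

Put $\Omega=\Delta(A)$, and suppose that $Ax=\mu\Omega^{-1}x$ with $\|x\|=1$ and $\operatorname{Re}\mu\le0$. As $x^*(I\otimes S)x\ge0$,
$$|\mu|\,x^*\Omega^{-1}x\le\big|\mu\,x^*\Omega^{-1}x-x^*(I\otimes S)x\big|=|x^*(V(\eta)\otimes I)x|\le5 .$$
The matrix $\Omega_0=I_3\otimes(I+\Delta(S))$ commutes with $P\otimes I$. Put $y=\Omega_0^{-1/2}x$ and $F=\Omega_0\Omega^{-1}-I$. Then $\|F\|\le\eta/(1-\eta)$, and $|\mu|\|y\|^2\le5(1+\eta)$ because $\Omega_0^{-1}\preceq(1+\eta)\Omega^{-1}$. Therefore
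$$1-39\eta\le\operatorname{Re}\big(\mu\,y^*(P\otimes I)(I+F)y\big)\le\frac{195\,\eta(1+\eta)}{1-\eta}.$$
This is false for $\eta\le1/250$, which proves (ii).

By Theorem 4.1(c), there is an equation with $V_1=V(\eta)$, an SPD matrix $V_2$ and $V_3=J(a,b)$, $a>0$, on which the DGI algorithm diverges for every $\gamma>0$. By (i), (ii) and Theorem 3.1, it converges for small $\gamma$ as soon as any one or two of these coefficients are replaced by the scalar $0$. The failure is thus invisible in each single mode and in each pair of modes. Case (ii) also shows that Theorem 4.1(b) cannot be restricted to pairs of SPD matrices.

## 7. Conclusions

We have shown that a first coefficient $V$ is safe for the DGI and NMGI algorithms, against all positive definite remaining coefficients, exactly when $\beta(V)\ge0$. The resulting DGI test involves only matrices of the sizes of the three coefficients, and it is optimal in the sense of Corollary 4.1. Among matrices with nonnegative diagonal, dividing by the diagonal instead of multiplying by it strictly enlarges the safe class.

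For a single given triple, the test is sufficient but not necessary, as Example 6.2 shows. Also, the coefficients constructed in Section 4 may have large norms. It remains to determine the safe matrices when the other coefficients are bounded in norm or are both symmetric, to find the best constant in Theorem 4.1(d), and to treat the coupled equations of [12].

## References

[1] K. J. Arrow and M. McManus, *A note on dynamic stability*, Econometrica, 1958, 26, 448–454.

[2] J. A. Ball, G. Groenewald and S. ter Horst, *Bounded real lemma and structured singular value versus diagonal scaling: the free noncommutative setting*, Multidimensional Systems and Signal Processing, 2016, 27, 217–254.

[3] G. P. Barker, A. Berman and R. J. Plemmons, *Positive diagonal solutions to the Lyapunov equations*, Linear and Multilinear Algebra, 1978, 5, 249–256.

[4] F. P. A. Beik, F. S. Movahed and S. Ahmadi-Asl, *On the Krylov subspace methods based on tensor format for positive definite Sylvester tensor equations*, Numerical Linear Algebra with Applications, 2016, 23, 444–466.

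[5] H. Bercovici, C. Foias, P. P. Khargonekar and A. Tannenbaum, *On a lifting theorem for the structured singular value*, Journal of Mathematical Analysis and Applications, 1994, 187, 617–627.

[6] D. Carlson, D. Hershkowitz and D. Shasha, *Block diagonal semistability factors and Lyapunov semistability of block triangular matrices*, Linear Algebra and its Applications, 1992, 172, 1–25.

[7] Z. Chen and L.-Z. Lu, *A gradient based iterative solutions for Sylvester tensor equations*, Mathematical Problems in Engineering, 2013, 2013, 819479.

[8] F. Ding and T.-W. Chen, *Gradient based iterative algorithms for solving a class of matrix equations*, IEEE Transactions on Automatic Control, 2005, 50, 1216–1221.

[9] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[10] S. Z. Khong and A. van der Schaft, *On the converse of the passivity and small-gain theorems for input–output maps*, Automatica, 2018, 97, 58–63.

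[11] O. Y. Kushel, *Unifying matrix stability concepts with a view to applications*, SIAM Review, 2019, 61, 643–729.

[12] F. Li, Z. Huang, J. Cui and X. Zheng, *Diagonal and new modified gradient-based iterative algorithms for Sylvester tensor equations*, Journal of Applied Analysis and Computation, 2026, 16, 579–635.

[13] T. S. Motzkin and O. Taussky, *Pairs of matrices with property L*, Transactions of the American Mathematical Society, 1952, 73, 108–114.

[14] N. Sasaki and P. Chansangiam, *Modified Jacobi-gradient iterative method for generalized Sylvester matrix equation*, Symmetry, 2020, 12, 1831.

[15] A. Sootla, Y. Zheng and A. Papachristodoulou, *On the existence of block-diagonal solutions to Lyapunov and $\mathcal H_\infty$ Riccati inequalities*, arXiv:1910.02469, 2019.

[16] Z. Tian, M. Tian, C. Gu and X. Hao, *An accelerated Jacobi-gradient based iterative algorithm for solving Sylvester matrix equations*, Filomat, 2017, 31, 2381–2390.
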